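# Sharp Lipschitz Bounds for $p$-Resolvents and $p$-Gradient Flows on CAT(0) and $L^2$-Wasserstein Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $1<p<\infty$ and let $E$ be a proper lower semicontinuous functional. Assume that $E$ is convex on a complete CAT(0)-space, or convex along generalized geodesics with arbitrary base on the $L^2$-Wasserstein space over a separable Hilbert space. We prove that the resolvents with exponent $p$ and the semigroup of $p$-curves of maximal slope are Lipschitz with constant $p/(2\sqrt{p-1})$ at all times. In both cases the constant is best possible, already in the Euclidean plane. There the Lipschitz constant of the $n$-th iterate of a resolvent can be the $n$-th power of this number. Nevertheless the iterates converge to the semigroup without any compactness, with the optimal order for initial points of finite slope. We also find the best constant for every flow whose speed is a positive, non-decreasing, locally Lipschitz function of the slope.

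**Keywords:** CAT(0)-space; resolvent; $p$-curve of maximal slope; contraction property; exponential formula; $L^2$-Wasserstein space; generalized geodesics

**MSC:** Primary 47H20; Secondary 53C23, 49Q22

## 1 Introduction

A convex functional $E$ on a metric space $(H,d)$ has a resolvent and a gradient flow for each exponent $p\in\,]1,+\infty[$. Put $q:=p/(p-1)$. The *resolvent* $J_\tau x$ is the minimizer of $y\mapsto E(y)+\frac1{p\tau^{p-1}}d^p(x,y)$. The *$p$-curve of maximal slope* $t\mapsto T_tx$ is the curve of steepest descent from $x$ with speed $|\partial E|^{q-1}$. For $p=2$, both $J_\tau$ and $T_t$ are contractions on complete CAT(0)-spaces, by Jost [7] and Mayer [10]. On the $L^2$-Wasserstein space, under convexity along generalized geodesics, the same was proved for $T_t$ by Ambrosio-Gigli-Savaré [1], and only recently for $J_\tau$ in [17].

Much less is known for $p\ne2$. Kuwae [9] noted that neither the contraction property nor the semigroup property was available for $p$-curves of maximal slope. He therefore built his theory of $p$-harmonic maps on the resolvent flow, for which he obtained a local Hölder estimate with exponent $1/p$ ([9, Lemma 3.34]). Later estimates for $J_\tau$ include pointwise ones at minimizers (Bërdëllima-Lauster-Luke [2]) and local Hölder ones for non-convex functions on $\mathbb R^n$ (Kabgani-Ahookhosh [8]). Shimoyama [15] showed that $p$-curves are reparametrized $2$-curves and deduced their uniqueness, which gives the semigroup property. The reparametrization, however, depends on the initial point through the slope, which is only lower semicontinuous. So this gives no estimate of $d(T_tx,T_ty)$.

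We ask how far $J_\tau$ and $T_t$ can be from contractions. Are their Lipschitz constants bounded in terms of $p$ alone, and if so, what are the best bounds? The answer is the same number for both:
$$\Lambda_p:=\frac{p}{2\sqrt{p-1}}=\frac{\sqrt{pq}}2. \tag{1.1}$$
Let $E$ be proper and lower semicontinuous. Suppose that it is convex on a complete CAT(0)-space, or convex along generalized geodesics with arbitrary base on the $L^2$-Wasserstein space over a separable Hilbert space. We prove that
$$d(J_\tau x,J_\tau y)\le\Lambda_p\,d(x,y),\qquad d(T_tx,T_ty)\le\Lambda_p\,d(x,y) \tag{1.2}$$
for all $\tau,t>0$, on $H$ and on $\overline{D(E)}$ respectively (Theorems 3.6 and 3.7, Corollary 4.10). Neither constant can be lowered in $\mathbb R^2$. In particular, the contraction property fails for every $p\ne2$.

The second estimate in (1.2) does not come from iterating the first, because $J_\tau^n$ can have Lipschitz constant exactly $\Lambda_p^n$ (Theorem 3.10). We prove it directly, assuming only that the $2$-gradient flow satisfies the Evolution Variational Inequality with parameter $0$. The proof applies to any speed $\phi(|\partial E|)$ with $\phi$ positive, non-decreasing and locally Lipschitz. The best constant is then given by
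$$\Lambda_\phi^2=1+\frac12\sup_{a>0}\ \phi(a)^2\int_a^\infty\Big(\frac{\mathrm d}{\mathrm db}\frac b{\phi(b)}\Big)^2\frac{\mathrm db}b \tag{1.3}$$
(Theorems 4.5 and 4.7). A different change of time, by the value of $E$, was treated by Sturm [16, Appendix 2].

As an application, in the setting of (1.2) we obtain the exponential formula for all $p$, with the estimate
$$\sup_{n}d(J_\tau^nx,T_{n\tau}x)\le C_p\,d(x,J_\tau x)\le C_p\,\tau\,|\partial E|^{q-1}(x) \tag{1.4}$$
(Theorem 5.3). For $p=2$ the optimal order $\tau$ is known; see Nochetto-Savaré-Verdi [12] and [1, Theorem 4.0.4]. For $p\ne2$, the general convergence theorems in [1, Chapter 2] and Ohta-Zhao [13] rely on compactness and give no rate.

Throughout, the exponent $p$ enters through the penalization and the speed, while the convexity of the distance is quadratic. Our results do not cover general $p$-uniformly convex spaces, where the resolvents admit no uniform Lipschitz bound (Remark 3.11).

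Section 2 fixes the assumptions and defines the flows. Resolvents are studied in Section 3 and flows in Section 4. Section 5 is devoted to (1.4).

## 2 Convex functionals and their flows

Let $(H,d)$ be a complete metric space. Let $E:H\to\,]-\infty,+\infty]$ be proper and lower semicontinuous, with domain $D(E)$. The local slope is $|\partial E|(x):=\limsup_{y\to x}(E(x)-E(y))^+/d(x,y)$ on $D(E)$, and $+\infty$ elsewhere. We write $D(|\partial E|)$ for the set where it is finite.

**Assumption 2.1** (Evolution Variational Inequality). For each $x\in\overline{D(E)}$ there is a continuous curve $(S_sx)_{s\ge0}$ starting at $x$, lying in $D(E)$ for $s>0$, such that
$$d^2(S_{s_2}x,z)-d^2(S_{s_1}x,z)\le2\int_{s_1}^{s_2}\big(E(z)-E(S_sx)\big)\,\mathrm ds \tag{2.2}$$
for all $z\in D(E)$ and $0\le s_1<s_2$.

**Assumption 2.3** (Convexity along curves with a base point). For $z\in H$ and $x,y\in D(E)$ there is a curve $\gamma:[0,1]\to H$ from $x$ to $y$ such that, for all $t\in[0,1]$,
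$$\begin{aligned}E(\gamma_t)&\le(1-t)E(x)+tE(y),\\ d^2(z,\gamma_t)&\le(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y).\end{aligned} \tag{2.4}$$

Assumption 2.3 holds under [9, Assumption 3.22] with $p=k=2$ and $\lambda=0$. It implies Assumption 2.1, by [1, Theorem 4.0.4]. It also implies $E(x)-E(z)\le|\partial E|(x)\,d(x,z)$ for all $x\in D(|\partial E|)$ and $z\in H$, by [9, Proposition 3.8].

**Example 2.5.**

(1) A convex functional on a complete CAT(0)-space satisfies Assumption 2.3, with geodesics as the curves.

(2) Let $\mathcal P^2(X)$ be the $L^2$-Wasserstein space over a separable Hilbert space $X$. We call $E$ *convex along generalized geodesics with arbitrary base* if the following holds. For all $\mu\in\mathcal P^2(X)$ and $\nu,\nu'\in D(E)$ there are random variables $U,Y,Z$ with laws $\mu,\nu,\nu'$ such that $(U,Y)$ and $(U,Z)$ are optimal couplings and
$$E\big(\mathrm{law}((1-t)Y+tZ)\big)\le(1-t)E(\nu)+tE(\nu'),\qquad t\in[0,1].$$
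Such an $E$ satisfies Assumption 2.3 (see [9, Theorem 4.5]).

(3) Assumption 2.1 holds in further cases, for instance for the entropy on the $L^2$-Wasserstein space over an $\mathrm{RCD}(0,\infty)$-space (see [11, Section 3.4]).

The following facts are contained in Muratori-Savaré [11, Theorem 3.5].

**Proposition 2.6** (Properties of the $2$-gradient flow). *Under Assumption 2.1, $(S_s)$ is a semigroup on $\overline{D(E)}$. The function $a_x(s):=|\partial E|(S_sx)$ is non-increasing on $[0,+\infty[$, finite for $s>0$, and $O(1/s)$ as $s\to0$. The curve $s\mapsto S_sx$ is locally Lipschitz on $]0,+\infty[$ with speed $a_x$ almost everywhere. Moreover, for $0\le s_1<s_2$, $s>0$ and $z\in H$,*
$$E(S_{s_1}x)-E(S_{s_2}x)=\int_{s_1}^{s_2}a_x^2,\qquad E(S_sx)-E(z)\le a_x(s)\,d(S_sx,z). \tag{2.7}$$

In particular, $E\ge-C(1+d(\cdot,o))$ for some $o\in H$ and $C>0$.

**Definition 2.8** ($\phi$-flow). Suppose that Assumption 2.1 holds. A *speed law* is a non-decreasing locally Lipschitz function $\phi:\,]0,+\infty[\,\to\,]0,+\infty[$. For $x\in\overline{D(E)}$ put $s_x:=\sup\{s>0\mid a_x(s)>0\}$, with $\sup\emptyset:=0$, and
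$$h(\xi):=\frac{\sqrt\xi}{\phi(\sqrt\xi)},\qquad\theta_x(s):=\int_0^sh(a_x^2)\quad(s\le s_x),\qquad t_x:=\theta_x(s_x). \tag{2.9}$$
Let $D_\phi\supset D(|\partial E|)$ be the set of $x$ such that $\theta_x(s)<\infty$ for all $s<s_x$. For $x\in D_\phi$ and $t<t_x$ we set
$$T_t^\phi x:=S_{\theta_x^{-1}(t)}x.$$
For $t\ge t_x$ we set $T^\phi_tx:=\lim_{t'\uparrow t_x}T^\phi_{t'}x$, understood as $x$ if $t_x=0$. When $\phi(a)=a^{q-1}$ we write $T_t$ and call it the *$p$-gradient flow*.

**Remark 2.10.**

(1) For $t<t_x$ the speed of $T^\phi_tx$ is $\phi(|\partial E|(T^\phi_tx))$, which is non-increasing. Hence the limit above exists when $t_x<\infty$. The limit minimizes $E$, by (2.7) and lower semicontinuity. Indeed, either $s_x<\infty$, or $s_x=\infty$ and the finiteness of $t_x$ forces $a_x(s)\to0$.

(2) Thus $(T_t^\phi)$ is a semigroup on $D_\phi$ with continuous orbits. By (2.2), the distance to any minimizer of $E$ is non-increasing along these orbits.

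(3) For $\phi(a)=a^{q-1}$ we have $h(a^2)=a^{2-q}$ with $2-q<1$, so $D_\phi=\overline{D(E)}$. If $x\in D(E)$, the curve $u(t)=T_tx$ satisfies $-(E\circ u)'=|u'|^p=|\partial E|^q(u)$ almost everywhere. It is therefore a $p$-curve of maximal slope. This construction is due to Shimoyama. Under Assumption 2.3 there is no other $p$-curve of maximal slope from $x$ ([15, Corollary 1.5 and Theorem 5.7]).

## 3 Lipschitz continuity of resolvents

### 3.1 Resolvents

We write $E^\tau(x):=\inf_y\big(E(y)+\frac1{p\tau^{p-1}}d^p(x,y)\big)$. The next proposition is a variant of [9, Propositions 3.26 and 3.28] which also covers $p<2$.

**Proposition 3.1** (Resolvents under Assumption 2.3). *Suppose that Assumption 2.3 holds. For $x\in H$ and $\tau>0$, the infimum $E^\tau(x)$ is attained at a unique point $y=J_\tau x$. Put $r:=d(x,y)$. If $r=0$, then $y$ minimizes $E$. If $r>0$, put $a:=(r/\tau)^{p-1}$ and $s:=r/a=\tau a^{q-2}$. Then, for $z\in D(E)$,*
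$$d^2(y,z)-d^2(x,z)\le2s\big(E(z)-E(y)\big)-r^2, \tag{3.2}$$
$$E(y)-E(z)\le a\,d(y,z),\qquad E(x)-E(y)\ge ra. \tag{3.3}$$
*In particular, $|\partial E|(y)\le a\le|\partial E|(x)$.*

*Proof.* By the linear lower bound on $E$, the infimum is finite and a minimizing sequence $(y_n)$ is bounded. We may assume that $d(x,y_n)$ tends to some $r$. Let $m$ be the point $\gamma_{1/2}$ of the curve from $y_n$ to $y_k$ with base $x$. The first line of (2.4) and the definition of $E^\tau(x)$ give $d(x,m)\ge r-o(1)$ as $n,k\to\infty$. The second line gives $d^2(x,m)\le r^2+o(1)-\frac14d^2(y_n,y_k)$. So $(y_n)$ is a Cauchy sequence, and its limit is a minimizer.

Let $y$ be any minimizer, and put $r=d(x,y)$ and $\rho:=d(x,z)$. Comparing $y$ with the curve from $y$ to $z$ with base $x$, we get
$$0\le t\big(E(z)-E(y)\big)+\frac{\big[(1-t)r^2+t\rho^2-t(1-t)d^2(y,z)\big]^{p/2}-r^p}{p\tau^{p-1}}.$$
Divide by $t$ and let $t\to0$. If $r=0$, the bracket equals $t^2\rho^2$ and we obtain $E(y)\le E(z)$. If $r>0$, we obtain (3.2).

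If $r>0$ and $z$ is also a minimizer, then (3.2) reads
$$\tfrac1p(\rho^p-r^p)\le r^{p-1}(\rho-r)-\tfrac12r^{p-2}\big(d^2(y,z)-(\rho-r)^2\big).$$
Since $d(y,z)\ge|\rho-r|$, strict convexity of $r^p$ forces $\rho=r$, and then $z=y$. This proves uniqueness. Finally, (3.3) follows from (3.2) by using $\rho\le r+d(y,z)$ and by taking $z=x$, respectively. □

On a Hilbert space let $j(V):=|V|^{p-2}V$ be the gradient of $\Psi(V):=|V|^p/p$. For $V\ne0$ its derivative is
$$M_V=|V|^{p-2}\big(I+(p-2)\,e\otimes e\big),\qquad e=V/|V|.$$
We need a special case of the Kantorovich inequality.

**Lemma 3.4.** *For all vectors $V\neq0$ and $\zeta$,*
$$|M_V\zeta|\,|\zeta|\le\Lambda_p\langle M_V\zeta,\zeta\rangle. \tag{3.5}$$
*For any $V\ne W$, the angle between $j(V)-j(W)$ and $V-W$ is at most $\omega:=\arccos(1/\Lambda_p)$.*

*Proof.* For (3.5) we may assume $|V|=1$. Then $pM_V=M_V^2+(p-1)I$, so
$$p\langle M_V\zeta,\zeta\rangle=|M_V\zeta|^2+(p-1)|\zeta|^2\ge2\sqrt{p-1}\,|M_V\zeta||\zeta|.$$
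For the second assertion, integrate (3.5) with $\zeta=V-W$ along the segment from $W$ to $V$, on which $j$ is absolutely continuous. □

### 3.2 CAT(0)-spaces

**Theorem 3.6** (Resolvents on CAT(0)-spaces). *Let $E$ be a proper lower semicontinuous convex functional on a complete CAT(0)-space. Then $J_\tau$ is $\Lambda_p$-Lipschitz for every $\tau>0$.*

*Proof.* Put $x':=J_\tau x$ and $y':=J_\tau y$. By the four-point condition [4, Proposition II.1.11], there is a planar quadrilateral $\bar x,\bar y,\bar y',\bar x'$ with the same side lengths as $x,y,y',x'$ and with diagonals at least as long. Set $V:=\bar x-\bar x'$, $W:=\bar y-\bar y'$ and $\zeta:=\bar x'-\bar y'$. If $V\ne0$, then (3.2) gives
$$\tau^{p-1}\big(E(x')-E(y')\big)\le\tfrac12|V|^{p-2}\big(|V+\zeta|^2-|V|^2-|\zeta|^2\big)=\langle j(V),\zeta\rangle.$$
The inequality between the outer terms also holds if $V=0$, because then $x'$ minimizes $E$. Adding the symmetric inequality, we get $\langle j(V)-j(W),\zeta\rangle\ge0$.

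By Lemma 3.4, the angle between $\zeta$ and $V-W$ is therefore at most $\frac\pi2+\omega$, unless one of them vanishes. In all cases
$$d^2(x,y)=|\zeta+V-W|^2\ge|\zeta|^2-2\sin\omega\,|\zeta||V-W|+|V-W|^2\ge\cos^2\omega\;d^2(x',y').\qquad\square$$

### 3.3 The $L^2$-Wasserstein space

Here the four-point condition is not available. Instead we use a differential inequality along a geodesic of base points. This strategy is that of [17] for $p=2$. An additional argument on the order of vanishing gives the sharp constant.

**Theorem 3.7** (Resolvents on $\mathcal P^2(X)$). *Let $X$ be a separable Hilbert space. Let $E$ be a proper lower semicontinuous functional on $\mathcal P^2(X)$ which is convex along generalized geodesics with arbitrary base. Then $J_\tau$ is $\Lambda_p$-Lipschitz for every $\tau>0$.*

*Proof.* Multiplying $E$ by a constant, we may assume $\tau=1$. Join two distinct measures by a unit speed geodesic $\mu_t=\mathrm{law}(U_t)$, $t\in[0,l]$, where $U_t=U_0+t\dot U$ and $|\dot U|=1$. Norms and inner products of random variables are taken in $L^2$.

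Put $\nu_t:=J_1\mu_t$. The linear lower bound on $E$ shows that the $\nu_t$ form a bounded set. Hence $t\mapsto E^1(\mu_t)$ is Lipschitz. Fix $t_0\in[0,l]$ and consider the Lipschitz function
$$G(t):=E(\nu_{t_0})+\tfrac1pd^p(\mu_t,\nu_{t_0})-E^1(\mu_t)\ge0,\qquad G(t_0)=0.$$

For a given $t$, take $Y,Z$ as in Example 2.5(2) for the triple $\mu_t,\nu_t,\nu_{t_0}$. By the gluing lemma we may realize them together with $(U_0,\dot U)$, with $U=U_t$. Put $V:=U_t-Y$, $W:=U_t-Z$ and $\zeta:=W-V$. Then
$$|V|=d(\mu_t,\nu_t),\qquad|W|=d(\mu_t,\nu_{t_0}),\qquad d(\nu_t,\nu_{t_0})\le|\zeta|.$$
Comparing $\nu_t$ with the law of $(1-\varepsilon)Y+\varepsilon Z$ gives $\Psi(V)\le\varepsilon(E(\nu_{t_0})-E(\nu_t))+\Psi(V+\varepsilon\zeta)$. Differentiating at $\varepsilon=0$, we obtain
$$G(t)\ge\Psi(W)-\Psi(V)-\langle j(V),\zeta\rangle. \tag{3.8}$$
The $C^1$ functions $t'\mapsto\Psi(U_{t'}-Z)$ and $t'\mapsto E(\nu_t)+\Psi(U_{t'}-Y)$ touch $\frac1pd^p(\mu_{t'},\nu_{t_0})$ and $E^1(\mu_{t'})$ from above at $t'=t$. So for almost every $t$,
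$$|G'(t)|=|\langle j(W)-j(V),\dot U\rangle|\le|j(W)-j(V)|. \tag{3.9}$$

The right-hand side of (3.8) can be computed in a plane containing $V$ and $W$. It is continuous, it is positive for $V\ne W$, and it tends to $\infty$ when $|V|\to\infty$ with $W$ bounded. Hence $|\zeta|\to0$ as $t\to t_0$. In particular, $t\mapsto\nu_t$ is continuous.

We claim that, for $t_0<l$,
$$\liminf_{t\downarrow t_0}\frac{d(\nu_t,\nu_{t_0})}{t-t_0}\le\Lambda_p.$$
If $\nu_{t_0}=\mu_{t_0}$, this measure minimizes $E$, and Proposition 3.1 gives $d(\nu_t,\nu_{t_0})\le d(\mu_t,\mu_{t_0})=t-t_0$.

Otherwise $|W|$ has a positive limit as $t\to t_0$. By Taylor's formula, the right-hand sides of (3.8) and (3.9) are $\frac{1+o(1)}2\langle M_W\zeta,\zeta\rangle$ and $(1+o(1))|M_W\zeta|$. This has two consequences for $t$ close to $t_0$. First, $|G'|\le C\sqrt G$ almost everywhere, so $G(t)=O((t-t_0)^2)$. Second, by (3.5),
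$$|\zeta|\,|G'(t)|\le(2\Lambda_p+o(1))\,G(t)\quad\text{for almost every }t.$$
Suppose that the claim fails. Then on some interval $]t_0,t_0+\delta[$ we have $G>0$ and $(t-t_0)G'\le\beta G$ almost everywhere, with a constant $\beta<2$. So $G(t)/(t-t_0)^\beta$ is positive and non-increasing there. This contradicts $G(t)=O((t-t_0)^2)$, and the claim is proved.

Let $L>\Lambda_p$. By continuity there is a largest $t\in[0,l]$ with $d(\nu_0,\nu_t)\le Lt$. By the claim it equals $l$. □

### 3.4 Iterated resolvents

**Theorem 3.10** (Sharpness for all iterates). *For every $\tau>0$ and $n\ge1$ there is a piecewise affine convex function $E$ on $\mathbb R^2$ such that $\mathrm{Lip}(J_\tau^n)=\Lambda_p^n$.*

*Proof.* Let $\beta\in\,]0,\frac\pi2[$ satisfy $\cos^2\beta=1/p$, so that $\sin2\beta=1/\Lambda_p$. Let $e_k$ and $b_k$ be the unit vectors with polar angles $k(2\beta-\frac\pi2)$ and $k(2\beta-\frac\pi2)+\beta$. In the frame $(e_k,e_k^\perp)$ we have $b_k=(\cos\beta,\sin\beta)$ and $b_{k-1}=(\sin\beta,\cos\beta)$. Therefore
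$$M_{e_k}b_k=\sqrt{p-1}\;b_{k-1},\qquad\langle b_{k-1},b_k\rangle=\langle e_{k-1},e_k\rangle=1/\Lambda_p.$$

For small $\rho>0$ put $v_k:=\rho^ke_k$, $r_k:=\tau\rho^{k(q-1)}$ and $x_k:=\sum_{i>k}r_ie_i$. Then $j(x_{k-1}-x_k)=\tau^{p-1}v_k$. For $1\le k\le n$ define
$$\ell_k(y):=c_k+\langle v_k,y-x_k\rangle,\qquad c_k:=\frac{\rho^kr_{k+1}}{2\Lambda_p}.$$
As $\rho\to0$, we have $\ell_i(x_k)=-(1+o(1))c_i$ for $i<k$, and $\ell_i(x_k)=O(\rho\,c_k)$ for $i>k$. Fix $\rho$ so small that $\ell_i(x_k)<\ell_k(x_k)$ whenever $i\neq k$. Set
$$E:=\max_{1\le k\le n}\big(\ell_k+\varepsilon\,\mathrm{dist}(\cdot,x_k+\mathbb Rb_k)\big),$$
with $\varepsilon>0$ so small that only the $k$-th term is active near $x_k$. Then $\partial E(x_k+\sigma b_k)=v_k+[-\varepsilon,\varepsilon]\,b_k^\perp$ for small $|\sigma|$.

By the implicit function theorem, the equation
$$\langle j(x-x_k-\sigma b_k),b_k\rangle=\tau^{p-1}\langle v_k,b_k\rangle$$
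has a smooth solution $\sigma(x)$ for $x$ near $x_{k-1}$, with $\sigma(x_{k-1})=0$. By continuity, the point $y:=x_k+\sigma(x)b_k$ satisfies $\tau^{1-p}j(x-y)\in\partial E(y)$ for $x$ close to $x_{k-1}$. That is, $y=J_\tau x$. Moreover,
$$\nabla\sigma(x_{k-1})=\frac{M_{e_k}b_k}{\langle M_{e_k}b_k,b_k\rangle}=\Lambda_p\,b_{k-1}.$$
So $J_\tau x_{k-1}=x_k$, and the derivative of $J_\tau$ at $x_{k-1}$ maps $b_{k-1}$ to $\Lambda_pb_k$. Hence $\mathrm{Lip}(J_\tau^n)\ge\Lambda_p^n$. The reverse inequality follows from Theorem 3.6. □

**Remark 3.11.** There is no bound of this kind on general $p$-uniformly convex spaces, as is classical for metric projections (cf. Holmes-Kripke [6]). Take $\mathbb R^3$ with the $\ell^p$-norm, $p>2$, and let $E$ be the indicator function of the line $\mathbb R(1,\varepsilon,\varepsilon)$. Then $J_\tau(0,1+\delta,-1+\delta)=\sigma(\delta)(1,\varepsilon,\varepsilon)$, and implicit differentiation gives $\sigma'(0)=1/\varepsilon$.

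## 4 Lipschitz continuity of $p$-gradient flows

In this section $\phi$ is a speed law and $h$ is given by (2.9). The substitution $\xi=b^2$ turns (1.3) into
$$\Lambda_\phi^2=1+\sup_{\alpha>0}\ \phi(\sqrt\alpha)^2\int_\alpha^\infty h'(\xi)^2\,\mathrm d\xi\ \in[1,+\infty]. \tag{4.1}$$

We have to compare two $2$-gradient curves at different times. For this we double the time variable, in the spirit of Crandall-Liggett [5] and of Petrunin's distance estimates [14, Section 2.1]. We isolate the computation as a real-variable lemma, since it will also be applied to discrete orbits. When one of the two curves rests at a minimizer, it reduces to the classical bound on $\int s|u'(s)|^2\,\mathrm ds$ (see Brézis [3]).

**Lemma 4.2.** *Let $A:[0,s]\to[0,+\infty[$ and $B:[0,r]\to[0,+\infty[$ be non-increasing, with distribution functions $f(\xi):=|\{A>\xi\}|$ and $g(\xi):=|\{B>\xi\}|$. Let*
$$F(\sigma,\rho)=F(0,0)-\int_0^\sigma A+\int_0^\rho B.$$
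*Let $Q$ be a continuous function on $[0,s]\times[0,r]$ such that, for $\sigma_1<\sigma_2$ and $\rho_1<\rho_2$,*
$$Q(\sigma_2,\rho)-Q(\sigma_1,\rho)\le-2\int_{\sigma_1}^{\sigma_2}F(\cdot,\rho),\qquad Q(\sigma,\rho_2)-Q(\sigma,\rho_1)\le2\int_{\rho_1}^{\rho_2}F(\sigma,\cdot).$$
*Then*
$$Q(s,r)+\int_0^\infty(f-g)^2\le Q(0,0)+2(r-s)F(s,r). \tag{4.3}$$

*Proof.* Let $f_\sigma$ and $g_\rho$ be the distribution functions of $A|_{[0,\sigma]}$ and $B|_{[0,\rho]}$. By Fubini's theorem and monotonicity,
$$\int_0^\infty(f_\sigma-g_\rho)^2=2\int_0^\sigma\sigma'A(\sigma')\,\mathrm d\sigma'+2\int_0^\rho\rho'B(\rho')\,\mathrm d\rho'-2\int_0^\sigma\!\!\int_0^\rho\min\{A(\sigma'),B(\rho')\}\,\mathrm d\rho'\mathrm d\sigma'.$$
Put
$$\Theta(\sigma,\rho):=Q(\sigma,\rho)+\int_0^\infty(f_\sigma-g_\rho)^2-2(\rho-\sigma)F(\sigma,\rho).$$
The function $\Theta-Q$ is Lipschitz in $\sigma$, with derivative $2F+2\int_0^\rho(A(\sigma)-B(\rho'))^+\mathrm d\rho'$. Hence
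$$\Theta(\sigma_2,\rho)-\Theta(\sigma_1,\rho)\le2\int_{\sigma_1}^{\sigma_2}\!\!\int_0^\rho\big(A(\sigma')-B(\rho')\big)^+\mathrm d\rho'\mathrm d\sigma'.$$
The symmetric inequality holds in the second variable.

Fix $\varepsilon>0$ and let $(\sigma,\rho)$ maximize $\Theta(\sigma,\rho)-\varepsilon(\sigma+\rho)$ on the rectangle. Suppose that $\sigma>0$, and that $\rho=0$ or $A(\sigma-)\le B(\rho-)$. Then the last inequality gives $\Theta(\sigma,\rho)-\Theta(\sigma-\delta,\rho)\le o(\delta)$ as $\delta\downarrow0$, which contradicts maximality. In the same way we exclude the case where $\rho>0$, and $\sigma=0$ or $B(\rho-)\le A(\sigma-)$. So the maximum is attained at $(0,0)$. Letting $\varepsilon\to0$, we get $\Theta(s,r)\le\Theta(0,0)$. □

We shall use the lemma together with the layer cake formula: if $A\ge\alpha>0$ on $[0,s[$, then
$$\int_0^sh(A)=h(\alpha)s+\int_\alpha^\infty h'(\xi)f(\xi)\,\mathrm d\xi. \tag{4.4}$$

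**Theorem 4.5** (Uniform Lipschitz estimate). *Suppose that Assumption 2.1 holds and that $\phi$ is a speed law with $\Lambda_\phi<\infty$. Then*
$$d(T_t^\phi x,T_t^\phi y)\le\Lambda_\phi\,d(x,y)\qquad\text{for all }x,y\in D_\phi,\ t\ge0.$$

*Proof.* We may assume $x,y\in D(|\partial E|)$. The general case follows by applying the result to $T^\phi_\delta x$ and $T^\phi_\delta y$ and letting $\delta\to0$. By Remark 2.10, $d(T^\phi_tx,T^\phi_ty)$ is continuous in $t$ and non-increasing for $t\ge\min\{t_x,t_y\}$. So we may assume $0<t<\min\{t_x,t_y\}$.

Define $s,r$ by $\theta_x(s)=\theta_y(r)=t$. By symmetry we may assume $s\le r$. Put $A:=a_x^2$, $B:=a_y^2$ and $\alpha:=\min\{A(s),B(s)\}>0$. We introduce an intermediate time
$$r':=\begin{cases}s&\text{if }B(s)\le A(s),\\ \sup\{\rho\in[s,r]\mid B(\rho)\ge\alpha\}&\text{otherwise.}\end{cases}$$
Then $A\ge\alpha$ on $[0,s]$, $B\ge\alpha$ on $[0,r'[$, and $B\le\alpha$ on $]r',r[$. Moreover, $A(s)=\alpha$ whenever $\Delta:=r'-s$ is positive.

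By (2.2) and (2.7), Lemma 4.2 applies on $[0,s]\times[0,r']$ with
$$Q(\sigma,\rho)=d^2(S_\sigma x,S_\rho y),\qquad F(\sigma,\rho)=E(S_\sigma x)-E(S_\rho y).$$
Put $d_1:=d(S_sx,S_{r'}y)$ and $N:=\big(\int_\alpha^\infty(f-g)^2\big)^{1/2}$. On $]0,\alpha[$ we have $g-f=\Delta$. By (2.7) we also have $\Delta\,F(s,r')\le\Delta\sqrt\alpha\,d_1$. So (4.3) yields
$$(d_1-\sqrt\alpha\,\Delta)^2+N^2\le d^2(x,y). \tag{4.6}$$

Next we use the equality $\theta_x(s)=\theta_y(r)$. By (4.4) it reads
$$h(\alpha)\Delta+\int_{r'}^rh(B)=\int_\alpha^\infty h'\,(f-g).$$
Multiply this by $\phi(\sqrt\alpha)$. Since $\phi$ is non-decreasing, $\sqrt B\le\phi(\sqrt\alpha)h(B)$ on $]r',r[$. Together with the Cauchy-Schwarz inequality and (4.1), this gives
$$\sqrt\alpha\,\Delta+d(S_{r'}y,S_ry)\le\sqrt\alpha\,\Delta+\int_{r'}^r\sqrt B\le\sqrt{\Lambda_\phi^2-1}\;N.$$
Therefore
$$d(S_sx,S_ry)\le(d_1-\sqrt\alpha\,\Delta)+\sqrt{\Lambda_\phi^2-1}\;N\le\Lambda_\phi\,d(x,y),$$
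where the last step uses the Cauchy-Schwarz inequality in $\mathbb R^2$ and (4.6). □

**Theorem 4.7** (Sharpness in the plane). *Let $\phi$ be a speed law and let $L<\Lambda_\phi\le+\infty$. Then there are a piecewise affine convex function $E$ on $\mathbb R^2$ and $t>0$ such that $\mathrm{Lip}(T_t^\phi)>L$.*

*Proof.* Take $\xi_0>\dots>\xi_n>0$ and put
$$h_i:=h(\xi_i),\qquad\phi_i:=\phi(\sqrt{\xi_i}),\qquad K_i:=\sum_{k=1}^i\frac{(h_{k-1}-h_k)^2}{\xi_{k-1}-\xi_k}.$$
Take $c>0$ with $c^2(\phi_n^{-2}+K_n)<1$, and put $\delta_i:=c\,(h_{i-1}-h_i)/(\xi_{i-1}-\xi_i)$.

*Step 1: the gradients.* We construct $v_i,\eta_i\in\mathbb R^2$ such that
$$|v_i|^2=\xi_i,\qquad\langle\eta_i,v_i\rangle=ch_i,\qquad|\eta_i|^2=1-c^2K_i\qquad(0\le i\le n), \tag{4.8}$$
and, for $1\le i\le n$,
$$m_i:=\eta_{i-1}-\delta_iv_{i-1}=\eta_i-\delta_iv_i,\qquad m_i\perp v_{i-1}-v_i,\qquad\langle v_{i-1}-v_i,v_i\rangle>0. \tag{4.9}$$
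The Gram determinant prescribed by (4.8) is $\Gamma_i=\xi_i\big(1-c^2(\phi_i^{-2}+K_i)\big)$. It is positive, because $\phi_i\ge\phi_n$ and $K_i\le K_n$. In particular $v_0$ and $\eta_0$ exist.

Given $v_{i-1}$ and $\eta_{i-1}$, put $m_i:=\eta_{i-1}-\delta_iv_{i-1}$ and $\kappa:=\langle m_i,v_{i-1}\rangle$. By the choice of $\delta_i$,
$$\kappa=ch_i-\delta_i\xi_i,\qquad|m_i|^2=1-c^2K_i-2\delta_i\kappa-\delta_i^2\xi_i.$$
Hence $\xi_i|m_i|^2-\kappa^2=\Gamma_i>0$. So the point of the line $\{v\mid\langle m_i,v\rangle=\kappa\}$ nearest to the origin has norm less than $\sqrt{\xi_i}$. Let $v_i$ be the point of norm $\sqrt{\xi_i}$ between this point and $v_{i-1}$, and let $\eta_i:=m_i+\delta_iv_i$. Then (4.8) and (4.9) hold.

*Step 2: the function.* Put $z_0:=0$ and $z_{i+1}:=z_i-\sigma_iv_i$, where $\sigma_0,\dots,\sigma_n>0$ will be chosen successively. Let $\ell_i$ be affine functions with gradients $v_i$ and with $\ell_i(z_i)=\ell_{i-1}(z_i)$. Set $E:=\max_i\ell_i$. On the segment $I_i$ from $z_i$ to $z_{i+1}$ we compare $\ell_k$ with $\ell_i$.

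- If $k>i$, then $\ell_k-\ell_i$ increases strictly along $I_i$, since $|v_k|<|v_i|$. By downward induction on $i$, it is negative on $I_i$, except at $z_{i+1}$ when $k=i+1$.
- If $k=i-1$, then $\ell_k-\ell_i$ vanishes at $z_i$ and decreases strictly along $I_i$, by (4.9).
- If $k<i-1$, then $\ell_k(z_i)<\ell_{i-1}(z_i)=\ell_i(z_i)$ by upward induction on $i$. We choose $\sigma_i$ so small that $\ell_k<\ell_i$ on $I_i$.

Thus $E=\ell_i$ near the interior of $I_i$. So $u(s):=S_s0$ runs through $I_0,\dots,I_n$ with velocities $-v_0,\dots,-v_n$. Let $s_i$ be the time at which it reaches $z_i$.

*Step 3: the perturbed orbit.* For small $\varepsilon>0$, consider the polygonal curve from $\varepsilon\eta_0$ with the same velocities and with corners at the times $s_i+\varepsilon\delta_i$, $1\le i\le n$. By (4.9) its corners are the points $z_i+\varepsilon m_i$, which lie on the lines $\{\ell_{i-1}=\ell_i\}$. By Step 2 and continuity, this curve is $s\mapsto S_s(\varepsilon\eta_0)$.

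For $s$ near a fixed $\bar s\in\,]s_n,s_{n+1}[$ we thus have
$$S_s(\varepsilon\eta_0)=u(s)+\varepsilon\eta_n,\qquad\theta_{\varepsilon\eta_0}(s)-\theta_0(s)=\varepsilon\sum_{i=1}^n\delta_i(h_{i-1}-h_i)=\varepsilon cK_n.$$
Both clocks have derivative $h_n$ there. So for $t:=\theta_0(\bar s)$,
$$T_t^\phi(\varepsilon\eta_0)-T_t^\phi0=\varepsilon\Big(\eta_n+\frac{cK_n}{h_n}v_n\Big).$$
Since $|\eta_0|=1$, taking the component along $v_n$ gives $\mathrm{Lip}(T_t^\phi)\ge c\,\phi_n(\phi_n^{-2}+K_n)$.

As $c$ tends to its upper limit, this bound tends to $(1+\phi_n^2K_n)^{1/2}$. As the partition of $[\xi_n,\xi_0]$ is refined, $K_n$ tends to the integral of $h'^2$ over this interval. The interval is arbitrary, so the assertion follows from (4.1). □

**Corollary 4.10** (The best constant for $p$-gradient flows). *Under Assumption 2.1, $(T_t)_{t\ge0}$ is a semigroup of $\Lambda_p$-Lipschitz maps on $\overline{D(E)}$. For each $t>0$, the supremum of $\mathrm{Lip}(T_t)$ over all convex functions on $\mathbb R^2$ equals $\Lambda_p$.*

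*Proof.* For $\phi(a)=a^{q-1}$, formula (1.3) gives $\Lambda_\phi^2=1+\frac{(2-q)^2}{4(q-1)}=\frac{pq}4$. Multiplying $E$ by $c>0$ replaces $T_t$ by $T_{c^{q-1}t}$, so the time in Theorem 4.7 can be prescribed. □

**Remark 4.11.**

(1) By (1.3), the $\phi$-flows of all convex functions on $\mathbb R^2$ are contractive if and only if $\phi$ is linear. For $\phi\equiv1$, which is the parametrization by arc length, and for $\phi(a)=\min\{a,1\}$, we have $\Lambda_\phi=+\infty$.

(2) For $p>2$, the $p$-uniform $\lambda$-convexity of [9] with $\lambda>0$ does not make $\mathrm{Lip}(T_t)$ decay. The function $E(y)=(|y_1|^p+|y_2|^p)/p$ on $\mathbb R^2$ has this property. Along its orbit $(e^{-t},0)$ the linearized flow fixes $(0,1)$, so $\mathrm{Lip}(T_t)\ge1$ for all $t$.

(3) The examples of Theorems 3.10 and 4.7 carry over to $\mathcal P^2(\mathbb R^2)$. It suffices to take the functional $\mu\mapsto\int E\,\mathrm d\mu$ and Dirac masses as initial points.

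## 5 The exponential formula

In this section we suppose that Assumption 2.3 holds. The letter $C$ denotes constants depending only on $p$. For $x\in\overline{D(E)}$ and $\tau>0$ put
$$x_k:=J_\tau^kx,\qquad r_k:=d(x_{k-1},x_k),\qquad a_k:=(r_k/\tau)^{p-1}.$$
By Proposition 3.1, $a_{k+1}\le|\partial E|(x_k)\le a_k$ for $k\ge1$.

We first treat a stretch of the discrete orbit on which $a_k$ decreases by at most a factor $2$. The interpolation of squared distances in the proof is taken from [1, Section 4.1].

**Lemma 5.1.** *If $1\le m\le n$ and $a_n\ge a_m/2>0$, then $d(x_n,T_{(n-m)\tau}x_m)\le Cr_m$.*

*Proof.* We may assume $m<n$. Replacing $E$ by $E/a_m$ and $\tau$ by $\tau a_m^{q-1}$ changes none of the points involved. So we may assume $a_m=1$, that is, $r_m=\tau$.

For $m<k\le n$ put
$$s_k:=\tau a_k^{q-2}\le C\tau,\qquad A_k:=\frac{E(x_{k-1})-E(x_k)}{s_k}.$$
By (3.3) we have $a_k^2\le A_k\le a_{k-1}a_k\le a_{k-1}^2$. Hence $(A_k)$ is non-increasing with values in $[\frac14,1]$, and $\sum_k(A_k-a_k^2)\le1$.

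Let $s:=\sum_ks_k$, and divide $[0,s]$ into consecutive intervals $I_k$ of lengths $s_k$. Put $A:=A_k$ on $I_k$. Put $w(\rho):=S_\rho x_m$ and $B:=a_{x_m}^2\le1$ on $[0,s]$. Let $e(\sigma)$ and $\bar Q(\sigma,\rho)$ be the piecewise affine interpolations in $\sigma$ of the values $E(x_k)$ and $d^2(x_k,w(\rho))$. Set $F(\sigma,\rho):=e(\sigma)-E(w(\rho))$.

Averaging (2.2) shows that $\bar Q$ satisfies the hypothesis of Lemma 4.2 in the variable $\rho$. On $I_k$, (3.2) gives
$$\partial_\sigma\bar Q\le-2F+R'(\sigma),\qquad R'(\sigma):=2\big(e(\sigma)-E(x_k)\big)-s_ka_k^2.$$
With $R(0):=0$ we have $R(s)=\sum_ks_k^2(A_k-a_k^2)\le C\tau^2$. Applying Lemma 4.2 to $Q:=\bar Q-R$ on $[0,s]^2$, we obtain
$$d^2(x_n,w(s))+\int_0^\infty(f-g)^2\le C\tau^2. \tag{5.2}$$

It remains to compare the clocks. Put $s':=g(\frac18)$, so that $B>\frac18$ on $[0,s'[$. On $]\frac18,\frac14[$ we have $f=s$ and $g\le s'$. Hence (5.2) gives $0\le s-s'\le C\tau$. By (4.4), with $h(\xi)=\xi^{1-q/2}$,
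$$\theta_{x_m}(s')=h(\tfrac18)s'+\int_{1/8}^1h'g,\qquad\sum_ks_kh(A_k)=h(\tfrac18)s+\int_{1/8}^1h'f.$$
By (5.2), these two numbers differ by at most $C\tau$. Since $s_kh(a_k^2)=\tau$, we also have
$$\Big|\sum_ks_kh(A_k)-(n-m)\tau\Big|\le C\tau\sum_k(A_k-a_k^2)\le C\tau.$$
So $w(s')=T_{t'}x_m$ for a time $t'$ with $|t'-(n-m)\tau|\le C\tau$. Both $w$ and $t\mapsto T_tx_m$ are $1$-Lipschitz. Hence
$$d(x_n,T_{(n-m)\tau}x_m)\le d(x_n,w(s))+(s-s')+|t'-(n-m)\tau|\le C\tau.\qquad\square$$

**Theorem 5.3** (Exponential formula with optimal error). *Suppose that Assumption 2.3 holds. There is a constant $C_p$, depending only on $p$, such that for all $x\in\overline{D(E)}$, $\tau>0$ and $n\ge1$,*
$$d(J_\tau^nx,T_{n\tau}x)\le C_p\,d(x,J_\tau x)\le C_p\,\tau\,|\partial E|^{q-1}(x).$$
*In particular, $T_tx=\lim_{n\to\infty}J_{t/n}^nx$ for all $x\in\overline{D(E)}$ and $t>0$.*

*Proof.* The second inequality is contained in Proposition 3.1. If $a_k=0$ for some $k$, then $x_{k-1}$ minimizes $E$, so it is fixed by $J_\tau$ and by every $T_t$. In particular we may assume $a_1>0$. Let $n'$ be the largest $k\le n$ with $a_k>0$. Then $T_{(n-n')\tau}x_{n'}=x_n$.

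Split $\{1,\dots,n'\}$ into consecutive blocks $\{m,\dots,m'\}$, each as long as possible subject to $a_{m'}\ge a_m/2$. From the first index of one block to that of the next, $r_m$ decreases by a factor of at least $2^{q-1}$.

For one block we use Corollary 4.10, the bound $r_m/\tau$ on the speed of $t\mapsto T_tx_m$, and Lemma 5.1. They give
$$d(T_{(m'-m+1)\tau}x_{m-1},x_{m'})\le\Lambda_pr_m+r_m+d(T_{(m'-m)\tau}x_m,x_{m'})\le Cr_m.$$
Applying the $\Lambda_p$-Lipschitz map $T_{(n-m')\tau}$, we get
$$d(T_{(n-m+1)\tau}x_{m-1},T_{(n-m')\tau}x_{m'})\le Cr_m.$$
Summing over the blocks, we obtain
$$d(T_{n\tau}x,x_n)\le Cr_1\sum_{i\ge0}2^{-i(q-1)},$$
which is the first inequality.

For the last assertion it suffices to show that $r_1=d(x,J_\tau x)\to0$ as $\tau\to0$. For $z\in D(|\partial E|)$, the minimality of $J_\tau x$ gives
$$r_1^p\le d^p(x,z)+p\tau^{p-1}|\partial E|(z)\,\big(r_1+d(x,z)\big).$$
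Hence $\limsup_{\tau\to0}r_1\le d(x,z)$. Now take $z=S_\delta x$ and let $\delta\to0$. □

**Remark 5.4.** The order $\tau$ cannot be improved for any $p$. For $E(x)=|x|^p/p$ on $\mathbb R$ we have $J_\tau^nx=(1+\tau)^{-n}x$ and $T_tx=e^{-t}x$.
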